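\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Finite distance and existence of longest paths\\ in Lorentzian and sub-Lorentzian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

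\begin{document}

\maketitle

\begin{abstract}
For Lorentzian metrics of class $C^{1,1}$, we prove a logarithmic lower bound for the distance near an admissible path that stays in a compact set and has large Riemannian length. As a consequence, finiteness of the distance implies non-total imprisonment. This implication holds in the class $C^{1,\omega}$ exactly when $\int_0^1 dt/\sqrt{t\omega(t)}=\infty$. On a $C^{1,1}$ Lorentzian manifold without closed admissible paths, the vertices of a non-empty compact causal diamond are joined by a longest path if and only if the distance between them is finite. Both the implication and this criterion fail in sub-Lorentzian geometry. We construct an analytic Engel structure with finite distance, a closed time form and no closed admissible paths, in which the distance between the vertices of a compact diamond is not attained.
\end{abstract}

\section{Problem statement}

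In Minkowski spacetime, the straight segment between two causally related events has the greatest proper time among all causal paths joining them. On a general Lorentzian manifold, the proper time of such paths may be unbounded, and it may also be bounded but have no maximum. We first fix the terminology.

Let $M$ be a connected smooth manifold, $\dim M=n+1\ge2$, with a quadratic form $g$ of signature $(1,n)$. A non-zero vector $\xi$ is \emph{timelike} if $g(\xi,\xi)>0$ and \emph{lightlike} if $g(\xi,\xi)=0$. All our manifolds are time-oriented. We fix a smooth timelike vector field $T$ and define the \emph{future cone} by
\[
	C^+_x=\{\xi\in T_xM \mid g(\xi,\xi)\ge0,\ g(T,\xi)\ge0\}.
\]
We also fix a complete Riemannian metric, with norm $|\cdot|$ and distance $\dist_R$. Boundedness of subsets of $M$ refers to this metric.

\begin{definition}
A Lipschitz path $x(\cdot)$ is \emph{admissible} if its velocity lies in the future cone almost everywhere. Its \emph{length} is $\ell(x)=\int\sqrt{g(\dot x,\dot x)}\,dt$. The \emph{distance} $d(x_0,x_1)$ is the supremum of the lengths of admissible paths from $x_0$ to $x_1$, where $\sup\varnothing=-\infty$. A path attaining this supremum is called \emph{longest}. We say that $M$ has \emph{finite distance} if $d<+\infty$ on $M\times M$.
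\end{definition}

Let $\A^+_{x_0}$ be the set of points reachable from $x_0$ by admissible paths, and let $\A^-_{x_1}$ be the set of points from which $x_1$ is reachable. The set $D(x_0,x_1)=\A^+_{x_0}\cap\A^-_{x_1}$ is the \emph{diamond} with vertices $x_0$ and $x_1$. Closed paths are always assumed to be non-constant. The manifold is \emph{globally hyperbolic} if it has no closed admissible paths and all its diamonds are compact. A \emph{time form} is a 1-form that is positive on $C^+_x\setminus0$ for every $x$.

Lokutsievskiy and Podobryaev~\cite[Theorem~1]{lp} proved that a longest path leads to every reachable point, provided that $H^1(M)=0$ and there are a 1-form $\tau$ and a point $O\in M$ such that
\begin{equation}\label{eq:lp}
	d\tau=0,\qquad \tau_x(\xi)\ge\frac{|\xi|}{1+\dist_R(O,x)}\quad\text{for all }x\in M,\ \xi\in C^+_x.
\end{equation}
Their proof treats Lorentzian and sub-Lorentzian structures together. The topological assumption makes $\tau$ exact, and this prevents a maximizing sequence from winding more and more inside a compact set.

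We ask how far this assumption can be weakened. A necessary condition for the existence of a longest path is $d(x_0,x_1)<+\infty$. \emph{Is it also sufficient, if the diamond $D(x_0,x_1)$ is non-empty and compact and there are no closed admissible paths?}

The answer is different in the two geometries. It is positive for Lorentzian metrics of class $C^{1,1}$ (Theorem~\ref{th:exist}), because winding in a compact set produces length nearby (Theorem~\ref{th:bound}). Theorem~\ref{th:threshold} gives the exact regularity needed for finite distance to exclude unbounded winding. For smooth Lorentzian metrics, it follows that an exact time form on each bounded open set is necessary for the conclusion of~\cite[Theorem~1]{lp} (Corollary~\ref{crl:form}). For sub-Lorentzian structures the answer is negative, even if the structure is analytic and bracket generating and~\eqref{eq:lp} holds (Theorem~\ref{th:engel}).

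\section{Sub-Lorentzian manifolds and imprisoned paths}

A \emph{sub-Lorentzian structure} consists of a smooth distribution $\Delta\subset TM$, a quadratic form $g$ of signature $(1,r)$ on $\Delta$, and a smooth timelike section $T$ of $\Delta$. All the definitions above carry over, with $C^+_x\subset\Delta_x$. The Lorentzian case is $\Delta=TM$. The form $g$ is always at least of class $C^1$.

\begin{definition}
A compact set is \emph{imprisoning} if it contains admissible paths of arbitrarily large Riemannian length. The manifold is \emph{non-imprisoning} if it has no such sets.
\end{definition}

In the Lorentzian case this is the usual non-total imprisonment condition, see~\cite[Corollary~3.15]{ks}. It excludes closed admissible paths, since these can be traversed repeatedly.

The \emph{coordinate time} of an admissible path is $S=\int g(T,\dot x)\,dt$. The sets
\[
	U_x=\{\xi\in C^+_x\mid g(T,\xi)=1\}
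\]
are convex, and their union over a compact set $N$ is compact. So for paths in $N$ the coordinate time and the Riemannian length are bounded by constant multiples of each other. When parametrized by its coordinate time $s$, an admissible path is Lipschitz and satisfies $x'\in U_x$ almost everywhere. A solution of this inclusion defined on all of $\R$ will be called a \emph{full path}.

We use the following standard compactness property.

\begin{lemma}[{see \cite[Ch.~2, \S\,7]{filippov} and \cite[proof of Theorem~1]{lp}}]\label{lem:compact}
Let $N$ be compact. Any sequence of solutions $x_k:[0,S]\to N$ of the inclusion $x'\in U_x$ has a subsequence that converges uniformly to a solution $x$. Along this subsequence, $\limsup\ell(x_k)\le\ell(x)$.
\end{lemma}

This is Filippov's theorem for the convex-valued inclusion $x'\in U_x$, $0\le\zeta'\le\sqrt{g(x',x')}$ on $M\times\R$.

\begin{remark}\label{rem:compact}
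Lemma~\ref{lem:compact} has the following consequences.
\begin{enumerate}
\item[(1)] By the diagonal argument, an imprisoning set contains a full path, and the union of all full paths in a compact set is compact.
\item[(2)] Suppose that $x_1\in\A^+_{x_0}$ and the admissible paths from $x_0$ to $x_1$ have bounded Riemannian lengths. Then they lie in a compact ball and have bounded coordinate times. Hence $D(x_0,x_1)$ is compact and a longest path exists. If this holds for all pairs $x_1\in\A^+_{x_0}$, including $x_1=x_0$, then $M$ is globally hyperbolic.
\end{enumerate}
\end{remark}

\begin{definition}
A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. The form $g$ is \emph{of class $C^{1,\omega}$} if the first derivatives of its coefficients locally have modulus of continuity $\const\cdot\omega$. For $\omega(t)=t$ this is the class $C^{1,1}$, which contains $C^2$.
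\end{definition}

We put $\sigma(t)=t\omega(t)$. By concavity, the function $t/\omega(t)$ is non-decreasing, and $t^2\le\sigma(t)\le t$ on $[0,1]$. In particular, $\int_0^1dt/\sigma(t)=\infty$.

\section{Lower Bound}

Denote by $\Phi_w$ the local flow of the field $T$.

\begin{theorem}\label{th:bound}
Let $M$ be a Lorentzian manifold of class $C^{1,\omega}$, and let $N\subset M$ be compact. For every sufficiently small $\eps>0$ there is a constant $A>0$ with the following property.

Let $x:[0,S]\to N$, $S>0$, be an admissible path parametrized by coordinate time. Then there are a segment $J\subset[0,S]$ and a Lipschitz function $w:J\to[-\eps,\eps]$ such that the path $\tilde x(s)=\Phi_{w(s)}(x(s))$, $s\in J$, is admissible and
\begin{equation}\label{eq:bound}
	\ell(\tilde x)\ge\frac1{\sqrt A}\int_\delta^\eps\frac{dt}{\sqrt{\sigma(t)}},
	\qquad\text{where $\delta>0$ is defined by}\quad
	\int_\delta^\eps\frac{dt}{\sigma(t)}=\frac{AS}2.
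\end{equation}
In particular, for a metric of class $C^{1,1}$,
\begin{equation}\label{eq:log}
	\ell(\tilde x)\ge\frac1{\sqrt A}\log\Big(1+\frac{A\eps S}2\Big).
\end{equation}
\end{theorem}

The path $x$ need not be a geodesic, and its own length may be zero. Before the proof, we show that the logarithm is the right order of growth when the constants are uniform in the metric.

\begin{example}\label{ex:log}
On the cylinder $\R\times S^1$ with coordinates $(t,u)$, consider
\[
	g_\lambda=2\,du\,dt-(t^2+\lambda^2)\,du^2,\qquad T=\partial_u+(1+t^2)\partial_t,\qquad 0<\lambda\le\tfrac12.
\]
Let $N=\{|t|\le1\}$. The proof below gives $\eps$ and $A$ independent of $\lambda$, and we may assume that $\tilde x$ lies in the strip $|t|\le2$. We have $g_\lambda(T,\cdot)=dt+(1-\lambda^2)du$. Hence the lightlike path $du/dt=2/(t^2+\lambda^2)$ crosses $N$ in coordinate time $S\ge1/\lambda$. On the other hand, any admissible path satisfies $t'\ge0$ and $g_\lambda(x',x')\le (t')^2/(t^2+\lambda^2)$. So its length in the strip is at most
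\[
	\int_{-2}^2\frac{dt}{\sqrt{t^2+\lambda^2}}\le2\log\frac5\lambda\le2\log(5S).
\]
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Choose $\eps_1\in(0,1]$ such that $\Phi_w$ is defined near $N$ for $|w|\le\eps_1$. Put
\[
	g_w=\Phi_w^*g,\qquad \kappa(\xi)=\frac12\,\frac{\partial}{\partial w}\Big|_{w=0}g_w(\xi,\xi).
\]
The flow is smooth and the set $\bigcup_{x\in N}U_x$ is compact. Therefore the derivative of $w\mapsto g_w(\xi,\xi)$ has modulus of continuity $\const\cdot\omega$, uniformly in $\xi$ from this set. Since $g(\xi,\xi)\ge0$ and $g(\xi,T)=1$, there is $K\ge1$ such that for all these $\xi$ and all $|w|\le\eps_1$,
\begin{equation}\label{eq:K}
\begin{gathered}
	|\kappa(\xi)|\le K,\qquad g_w(\xi,\xi)\ge2\kappa(\xi)w-K\sigma(|w|),\\
	|g_w(\xi,T)-1|\le K|w|,\qquad 0<g_w(T,T)\le K.
\end{gathered}
\end{equation}
We take
\[
	0<\eps\le\min\Big\{\eps_1,\frac1{4K^2}\Big\},\qquad A=\max\Big\{6K^2,\frac K{\omega(\eps)}\Big\},
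\]
and write $\kappa(s)=\kappa(x'(s))$. This is a bounded measurable function.

\begin{lemma}\label{lem:push}
Let $w:J\to[-\eps,\eps]$ be a solution of the equation
\begin{equation}\label{eq:ode}
	w'=-\kappa(s)w+A\sigma(|w|).
\end{equation}
Then $\tilde x$ is admissible and $g(\tilde x',\tilde x')\ge A\sigma(|w|)$ almost everywhere.
\end{lemma}

\begin{proof}
We have $\tilde x'=(\Phi_w)_*(x'+w'T)$. Write $\sigma$ for $\sigma(|w|)$. Since $w^2\le\sigma$ and $2K\eps\le\frac12$,
\[
	2K|w||w'|\le2K^2w^2+2K\eps A\sigma\le\big(2K^2+\tfrac12A\big)\sigma.
\]
Now~\eqref{eq:K} and~\eqref{eq:ode} give
\begin{align*}
	g(\tilde x',\tilde x')&=g_w(x',x')+2w'g_w(x',T)+(w')^2g_w(T,T)\\
	&\ge2\kappa w-K\sigma+2w'-2K|w||w'|
	\ge\big(\tfrac32A-K-2K^2\big)\sigma\ge A\sigma.
\end{align*}
Moreover, $w'\ge-K\eps$, so
\[
	g(\tilde x',T)=g_w(x',T)+w'g_w(T,T)\ge1-K\eps-K^2\eps>0.\qedhere
\]
\end{proof}

It remains to find a solution of~\eqref{eq:ode} that stays in $[-\eps,\eps]$ and is not too small. The linear term could make it decay exponentially. We avoid this by the choice of the initial point and of the sign of $w$.

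Let $b$ be a maximum point of the function $s\mapsto\int_0^s\kappa$ on $[0,S]$. Then
\[
	\varphi(s)=\int_b^s\kappa\le0\qquad\text{for all }s\in[0,S].
\]
Let $J$ be the longer of the segments $[0,b]$ and $[b,S]$, so that $|J|\ge S/2$. We set $w(b)=\eps$ if $J=[0,b]$, and $w(b)=-\eps$ if $J=[b,S]$.

\begin{lemma}\label{lem:solution}
The solution of~\eqref{eq:ode} with this initial value is defined on $J$ and satisfies
\[
	m(s)\le|w(s)|\le\eps,\qquad\text{where}\quad m(s)=\eps\exp\Big(-A\Big|\int_b^s\omega(|w|)\Big|\Big).
\]
\end{lemma}

\begin{proof}
In the variables $z=\log|w|$ and $r=|s-b|$, the problem becomes
\[
	\frac{dz}{dr}=\pm\kappa-A\omega(e^z),\qquad z|_{r=0}=\log\eps,
\]
with the upper sign for $J=[0,b]$. The right-hand side is locally Lipschitz in $z$, because $\omega$ is concave. It is non-positive for $z\ge\log\eps$, because $A\omega(\eps)\ge K$. Hence $z\le\log\eps$. In this region the right-hand side is bounded, so the solution extends to all of $J$. In both cases integration gives $|w|=e^{-\varphi}m$, and $\varphi\le0$.
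\end{proof}

The function $m$ equals $\eps$ at $b$ and decreases as $s$ moves away from $b$, with $|m'|=Am\,\omega(|w|)$. Let $m_1$ be its value at the other end of $J$. Since $m\le|w|$ and both $\omega(t)$ and $t/\omega(t)$ are non-decreasing,
\[
	\frac{|m'|}{\sigma(m)}=A\,\frac{\omega(|w|)}{\omega(m)}\ge A,
	\qquad
	\frac{|m'|}{\sqrt{\sigma(m)}}=A\,\omega(|w|)\sqrt{\frac m{\omega(m)}}\le A\sqrt{\sigma(|w|)}.
\]
Integrating the first inequality over $J$, we get $\int_{m_1}^\eps dt/\sigma(t)\ge AS/2$, that is, $m_1\le\delta$. The second inequality and Lemma~\ref{lem:push} yield
\[
	\ell(\tilde x)\ge\int_J\sqrt{A\sigma(|w|)}\,ds\ge\frac1{\sqrt A}\int_{m_1}^\eps\frac{dt}{\sqrt{\sigma(t)}}.
\]
This proves~\eqref{eq:bound}. For $\sigma(t)=t^2$ we have $\eps/\delta=1+A\eps S/2$, which gives~\eqref{eq:log}.
\end{proof}

\begin{remark}\label{rem:cauchy}
The equality $\Delta=TM$ was used only to ensure that $\Phi_w$ preserves $\Delta$. Thus Theorem~\ref{th:bound} also holds for sub-Lorentzian structures with $[T,\Delta]\subset\Delta$.
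\end{remark}

\section{Existence Theorem}

\begin{theorem}\label{th:threshold}
Let $\omega$ be a modulus. If
\begin{equation}\label{eq:div}
	\int_0^1\frac{dt}{\sqrt{t\omega(t)}}=\infty,
\end{equation}
then every Lorentzian manifold of class $C^{1,\omega}$ with finite distance is non-imprisoning. If the integral converges, then in every dimension at least $3$ there is a Lorentzian manifold of class $C^{1,\omega}$ that has finite distance, has no closed admissible paths, and contains an imprisoning set.
\end{theorem}

For instance, if $\omega(t)$ is proportional to $t|\log t|^\beta$ near zero, then~\eqref{eq:div} holds exactly for $\beta\le2$.

\begin{theorem}\label{th:exist}
Let $M$ be a Lorentzian manifold, $x_1\in\A^+_{x_0}$, and $D=D(x_0,x_1)$. Assume that one of the following conditions holds.
\begin{enumerate}
\item[\emph{(1)}] The metric is of class $C^{1,\omega}$ with $\omega$ satisfying~\eqref{eq:div}, the manifold has finite distance, and $D$ is bounded.
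\item[\emph{(2)}] The metric is of class $C^{1,1}$, no closed admissible path passes through $x_0$ or $x_1$, the set $D$ is compact, and $d(x_0,x_1)<+\infty$.
\end{enumerate}
Then the admissible paths from $x_0$ to $x_1$ have bounded Riemannian lengths, and one of them is longest.
\end{theorem}

The sharpness statements come from the following variant of Carter's spacetime~\cite[Fig.~39]{he}.

\begin{example}\label{ex:carter}
Let $M=\R\times\T^n$, where $\T^n=\R^n/\Z^n$ and $n\ge2$, and let $t$ be the coordinate on $\R$. Fix a unit vector $e\in\R^n$ with rationally independent coordinates. Let $f\in C^1(\R)$ satisfy $f(0)=0$ and $f(t)>0$ for $t\ne0$. Write tangent vectors as $\xi=(b,ae+v)$ with $v\perp e$, and put
\[
	g(\xi,\xi)=2ab-f(t)a^2-|v|^2,\qquad C^+=\{\xi\mid g(\xi,\xi)\ge0,\ a\ge0,\ b\ge0\}.
\]
The closed form $\tau(\xi)=a+b$ satisfies $\tau(\xi)\ge|\xi|$ on $C^+$ for the flat metric, so~\eqref{eq:lp} holds.

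The coordinate $t$ does not decrease along admissible paths. A closed admissible path would have $b=0$, hence $v=0$, and this is impossible by the choice of $e$. The torus $Z=\{t=0\}$ is filled by dense lightlike lines of direction $e$, so it is imprisoning.

Let $t(p)<0$. The straight segments from $p$ to $Z$ with velocities $(1,ae+v)$ are admissible for all $(a,v)$ in a non-empty open set. So $\A^+_p$ contains a non-empty open subset of $Z$. Continuing along the lightlike lines and then along $\partial_t$, we obtain
\begin{equation}\label{eq:half}
	\{t\ge0\}\subset\A^+_p\qquad\text{whenever }t(p)<0.
\end{equation}
The set $\A^+_p$ is closed. Indeed, in a slab $t(p)\le t\le-\eta<0$ we have $a\le2b/f\le\const\cdot b$, so admissible paths there have bounded Riemannian lengths and Lemma~\ref{lem:compact} applies. In the same way, $\A^-_q$ is closed if $t(q)>0$.

On the set where $t=0$, an admissible path has $b=0$ almost everywhere and gains no length. For $t\ne0$ we have $g(\xi,\xi)=b^2/f-f\cdot(a-b/f)^2-|v|^2$. Therefore, if $x_1\in\A^+_{x_0}$ and $t_i=t(x_i)$, then
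\begin{equation}\label{eq:carter}
	d(x_0,x_1)\le\int_{t_0}^{t_1}\frac{dt}{\sqrt{f(t)}}.
\end{equation}
Now let $t_0<0<t_1$. The diamond $D(x_0,x_1)$ is closed and lies in a slab, so it is compact. Moreover,~\eqref{eq:carter} is an equality: one can move with $a=b/f$ and $v=0$ while $|t|\ge\eta$, join the two pieces by~\eqref{eq:half}, and let $\eta\to0$. There is no longest path. This is clear if the integral is infinite. If it is finite, a longest path would have $a=b/f$ almost everywhere on $\{t\ne0\}$. Then $\int a\ge\int_{t_0}^{t_1}dt/f=\infty$, which is impossible.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Assume~\eqref{eq:div}, and let $N$ be compact. Take $\eps$ and $A$ from Theorem~\ref{th:bound} and consider the compact set $N_\eps=\bigcup_{|w|\le\eps}\Phi_w(N)$. Every point of $M$ is an interior point of some diamond, as one sees using straight segments in a chart. So finitely many diamonds $D(p_i,q_i)$ cover $N_\eps$. Any admissible path in $N_\eps$ extends to an admissible path from some $p_i$ to some $q_j$. Hence its length is at most $\max_{i,j}d(p_i,q_j)<+\infty$. By~\eqref{eq:bound} and~\eqref{eq:div}, the number $\delta$ is bounded away from zero for all admissible paths in $N$. Thus their coordinate times are bounded.

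If the integral converges, take $f(t)=\int_0^{|t|}\omega$ in Example~\ref{ex:carter}. The derivative of $f$ has modulus of continuity $2\omega$, and $f(t)\ge\sigma(|t|)/2$ by concavity. The distance is finite by~\eqref{eq:carter}.
\end{proof}

The same metric shows that part~(1) of Theorem~\ref{th:exist} fails for every modulus that violates~\eqref{eq:div}.

We write $p\ll q$ if there is a piecewise $C^1$ timelike admissible path from $p$ to $q$. This relation is open. We need the following fact, which is classical for smooth metrics and is proved in~\cite{minguzzi-convex} for the class $C^{1,1}$: \emph{a non-constant admissible path from $p$ to $q$ is a reparametrized lightlike geodesic, unless $p\ll q$.} In this class the geodesic equation has locally Lipschitz coefficients, so geodesics do not branch.

\begin{proof}[Proof of Theorem~\ref{th:exist}]
All admissible paths from $x_0$ to $x_1$ lie in $D$. By Remark~\ref{rem:compact}(2), it is enough to show that the closure of $D$ is not imprisoning. In case~(1) this follows from Theorem~\ref{th:threshold}.

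Consider case~(2) and suppose that $D$ is imprisoning. The union $N$ of all full paths in $D$ is then a non-empty compact set. We claim that
\begin{equation}\label{eq:inside}
	x_0\ll p\ll x_1\qquad\text{for every }p\in N.
\end{equation}
Let $\eta:\R\to D$ be a full path with $\eta(0)=p$, and suppose that $x_0\ll p$ fails. For any $s<0$, an admissible path from $x_0$ to $\eta(s)$ followed by $\eta|_{[s,0]}$ leads from $x_0$ to $p$. So it is a reparametrized lightlike geodesic. In particular, $\eta|_{(-\infty,0]}$ is a reparametrized geodesic.

Take such a concatenation for $s=-1$ and parametrize it by coordinate time on a segment $[-c,0]$. It agrees with $\eta$ on $[-1,0]$. Since geodesics do not branch, it agrees with $\eta$ on $[-c,0]$, and $\eta(-c)=x_0$. But $\eta(-c-1)\in D$ is reachable from $x_0$. This gives a closed admissible path through $x_0$, a contradiction. The relation $p\ll x_1$ follows by reversing the time orientation.

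By~\eqref{eq:inside}, the compact set $N$ lies in the interior of $D$. So $N_\eps\subset D$ for small $\eps$. Applying~\eqref{eq:log} to longer and longer pieces of a full path in $N$, we find admissible paths in $D$ of arbitrarily large length. Each of them extends to an admissible path from $x_0$ to $x_1$. Hence $d(x_0,x_1)=+\infty$, contrary to the assumption.
\end{proof}

\begin{remark}\label{rem:misner}
The condition $d(x_0,x_1)<+\infty$ cannot be omitted in part~(2), as Example~\ref{ex:carter} with $f(t)=t^2$ shows. Neither can the condition on closed paths. Consider the Misner cylinder $g=2\,du\,dt+t\,du^2$ on $\R\times S^1$, with $\partial_t$ in the future cone, and let $t(x_0)=-1$, $t(x_1)=0$. The function $te^{u/2}$ does not decrease along lifts of admissible paths, and the circle $t=0$ is a closed lightlike path. So $D=\A^+_{x_0}\cap\{t\le0\}$. As in Example~\ref{ex:carter}, this set is compact, and the distance $d(x_0,x_1)=\int_{-1}^0dt/\sqrt{-t}=2$ is not attained.
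\end{remark}

\begin{remark}\label{rem:ladder}
Even for smooth metrics, finite distance does not imply the stronger condition of weak distinction, which says that a point is determined by its timelike future and past. Remove from $\R\times S^1$ a proper closed arc $\{0\}\times I$. Let $\chi\ge0$ be a non-zero smooth function supported in the interior of $I$, and put
\[
	g=2\,du\,dt-\big(t^2+\chi(u)|t|\big)du^2.
\]
This metric is smooth on the remaining manifold. Admissible paths satisfy $u'\ge0$ and $2t'\ge\chi(u)|t|u'$. So the increment of $u$ in each strip $2^{-k-1}\le\pm t\le2^{-k}$ is bounded independently of $k\in\Z$. By the Cauchy--Schwarz inequality, the length gained in this strip is $O(2^{-k/2})$. Hence the distance is finite.

On the other hand, the timelike path $dt/du=t^2+\chi(u)|t|$ starting at a small height $\eta>0$ makes a full turn at height $O(\eta)$. It follows that all remaining points of the circle $t=0$ have the same timelike future $\{t>0\}$ and, likewise, the same past $\{t<0\}$.
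\end{remark}

\section{Time forms and invariant Lorentzian structures}

In this section the metric is smooth. If longest paths lead to all reachable points, then the distance is finite. So the next statement is a converse of~\cite[Theorem~1]{lp} on bounded sets.

\begin{corollary}\label{crl:form}
On a smooth Lorentzian manifold with finite distance, every bounded open set $B$ carries an exact time form.
\end{corollary}

\begin{proof}
The metrics $g^{(k)}=g+\frac1k\,g(T,\cdot)^2$ have strictly wider cones than $g$. Suppose that each of them has a closed admissible path in $B$. Traversing these paths periodically, we obtain maps $x_k:\R\to\overline B$ with $g(T,x_k')=1$ and $g^{(k)}(x_k',x_k')\ge0$. A subsequence converges locally uniformly. By Lemma~\ref{lem:compact}, the limit satisfies $g(T,x')=1$ and is admissible for every $g^{(j)}$. So it is a full path for $g$ in $\overline B$, contrary to Theorem~\ref{th:threshold}.

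Thus some $g^{(k)}$ has no closed admissible paths in $B$, that is, $(B,g)$ is stably causal. Every stably causal spacetime has a smooth function whose differential is a time form~\cite{he,bs-time}.
\end{proof}

\begin{corollary}\label{crl:conformal}
A smooth Lorentzian manifold $(M,g)$ is globally hyperbolic if and only if $(M,\Omega g)$ has finite distance for every smooth function $\Omega>0$.
\end{corollary}

\begin{proof}
Global hyperbolicity is conformally invariant and implies the existence of longest paths~\cite{bee,bs-causal}. This gives necessity.

Conversely, $M$ is non-imprisoning by Theorem~\ref{th:threshold}. By Remark~\ref{rem:compact}(2), it remains to show that all diamonds are bounded. Here we use the known rescaling argument, cf.~\cite[Lemma~2.1]{minguzzi-char}. Suppose that $D(x_0,x_1)$ is unbounded, and choose $p\ll x_0$ and $q\gg x_1$. The open set $\{x\mid p\ll x\ll q\}$ contains $D(x_0,x_1)$. So it contains a locally finite sequence of disjoint compact timelike arcs. Choose $\Omega$ so that the $k$-th arc has length at least $k$. Then the distance from $p$ to $q$ is infinite.
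\end{proof}

For invariant structures, \cite[Theorem~2]{lp} assumes an invariant time form that is exact on the reachable set. For the following class of periodic metrics, Theorem~\ref{th:bound} gives a global converse with no change of conformal factor.

\begin{theorem}\label{th:periodic}
Let an abelian group $\Gamma$ act freely and properly discontinuously on a smooth Lorentzian manifold $M$ by isometries preserving the time orientation. Assume that $M/\Gamma$ is compact and that $p\ll q$ for all $p,q\in M/\Gamma$. Then the following conditions are equivalent.
\begin{enumerate}
\item[\emph{(1)}] The manifold $M$ has finite distance.
\item[\emph{(2)}] A longest path from $x_0$ to $x_1$ exists whenever $x_1\in\A^+_{x_0}$.
\item[\emph{(3)}] The manifold $M$ is globally hyperbolic.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the implication $(1)\Rightarrow(3)$ needs proof. Choose $T$ and the Riemannian metric to be $\Gamma$-invariant. Theorem~\ref{th:bound} applies to the compact set $M/\Gamma$. After lifting, it holds with fixed $\eps$ and $A$ for all admissible paths in $M$. Put $R=\eps\max|T|$.

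By assumption, the open sets $W_\gamma=\{(p,q)\mid p\ll\gamma q\}$, $\gamma\in\Gamma$, cover $M\times M$. Since $\Gamma$ is abelian, each of them is invariant under the diagonal action. The set $\{(p,q)\mid\dist_R(p,q)\le R\}$ is compact modulo this action. So it is covered by the sets $W_\gamma$ with $\gamma$ in a finite set $F$.

Let $x:[0,S]\to M$ be an admissible path from $x_0$ to $x_1$, and let $\tilde x:[s_0,s_1]\to M$ be given by Theorem~\ref{th:bound}. There are $\gamma_0,\gamma_1\in F$ such that $x(s_0)\ll\gamma_0\tilde x(s_0)$ and $\tilde x(s_1)\ll\gamma_1x(s_1)$. Therefore the three paths
\[
	x|_{[0,s_0]},\qquad\gamma_0\tilde x,\qquad\gamma_0\gamma_1x|_{[s_1,S]}
\]
can be joined, in this order, into one admissible path. By~\eqref{eq:log},
\[
	\frac1{\sqrt A}\log\Big(1+\frac{A\eps S}2\Big)\le\max_{\gamma_0,\gamma_1\in F}d(x_0,\gamma_0\gamma_1x_1)<+\infty.
\]
So $S$ is bounded in terms of the endpoints. Since $M/\Gamma$ is compact, the same is true of the Riemannian length of $x$, and Remark~\ref{rem:compact}(2) applies.
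\end{proof}

\begin{remark}
Suppose that $M$ is the maximal abelian cover of $M/\Gamma$. Then condition~(3) says that $M/\Gamma$ is a class~A spacetime, and Suhr~\cite{suhr} proved that such a spacetime has a closed time form. Its lift to $M$ is exact. So in this case an invariant exact time form is necessary, as well as sufficient, for the existence of all longest paths.
\end{remark}

\section{A Sub-Lorentzian Structure on an Engel Manifold}

Let $M=\T^2\times\R^2$, with coordinates $(\theta_1,\theta_2,z,y)$ and the flat Riemannian metric. Consider the vector fields
\[
	X=\partial_{\theta_1}+(\sqrt2+z)\,\partial_{\theta_2}+y\,\partial_z+z^2\,\partial_y,\qquad Y=\partial_y.
\]
We have $[Y,X]=\partial_z$ and $[\partial_z,X]=\partial_{\theta_2}+2z\partial_y$. So the distribution $\Delta$ spanned by $X$ and $Y$ has growth vector $(2,3,4)$ at every point, that is, it is an Engel distribution. We define an analytic sub-Lorentzian structure by
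\[
	g(aX+bY,\,aX+bY)=ab,\qquad T=X+Y,\qquad C^+=\{aX+bY\mid a,b\ge0\}.
\]

\begin{theorem}\label{th:engel}
This structure has the following properties.
\begin{enumerate}
\item[\emph{(1)}] There are no closed admissible paths, and the form $\tau=4(d\theta_1+dy)$ satisfies~\eqref{eq:lp}.
\item[\emph{(2)}] The distance is finite and all diamonds are bounded, but the torus $Z=\{z=y=0\}$ is imprisoning.
\item[\emph{(3)}] For $x_0=(0,0,1,-2)$ and $x_1=(0,0,1,2)$, the diamond $D(x_0,x_1)$ is compact and $d(x_0,x_1)=2\sqrt5$. There is no longest path from $x_0$ to $x_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In an arbitrary parametrization, admissible paths are the solutions of the system
\begin{equation}\label{eq:system}
	\theta_1'=a,\qquad\theta_2'=(\sqrt2+z)a,\qquad z'=ya,\qquad y'=z^2a+b,\qquad a,b\ge0,
\end{equation}
and $\ell=\int\sqrt{ab}\,ds$.

The coordinate $y$ does not decrease. So along a closed path we have $b=0$ and $za=0$ almost everywhere. Then both $\int a$ and $\sqrt2\int a$ are integers, and $a=0$ almost everywhere. Thus there are no closed admissible paths. Next, $|Y|\le\tau(Y)$ and
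\[
	|X|\le1+\sqrt2+|z|+|y|+z^2\le4(1+z^2)(1+|y|)=\tau(X)(1+|y|).
\]
This gives~\eqref{eq:lp} with $O$ at the origin, and proves~(1).

Put $E=y^2/2-z^3/3$. By~\eqref{eq:system}, $z'=ya$ and $E'=yb$. So $z$ and $E$ do not increase while $y\le0$, and do not decrease afterwards. Hence each of them attains its maximum along a path at an endpoint. Since $y$ is monotone and $z^3\ge-3E$, all diamonds are bounded. At $x_0$ and $x_1$ we have $z=1$ and $E=5/3$, so
\begin{equation}\label{eq:box}
	D(x_0,x_1)\subset B=\{-2\le z\le1,\ |y|\le2\}.
\end{equation}
The field $X$ is tangent to $Z$ and generates an irrational linear flow on it. So $Z$ is imprisoning. The next lemma completes the proof of~(2).

\begin{lemma}\label{lem:upper}
Consider an admissible path along which $(z,y)$ goes from $(z_0,y_0)$ to $(z_1,y_1)$, and let $\Theta=\int a\,ds$. If $\Theta\le2$, then $\ell\le\sqrt{2(y_1-y_0)}$. If $\Theta\ge2$, then
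\[
	\ell<\frac{y_1-y_0+2z_0+2z_1+12}{2\sqrt5}.
\]
\end{lemma}

\begin{proof}
Since $\int b\,ds\le y_1-y_0$, the first bound is the Cauchy--Schwarz inequality.

For the second bound, put $t(s)=\int_0^sa$ and denote derivatives in $t$ by dots. Let $p>0$ be a piecewise quadratic $C^1$ function on $[0,\Theta]$. Almost everywhere along the path,
\[
	(py-\dot pz)'=pb+a(pz^2-\ddot pz)\ge pb-\frac{a\ddot p^{\,2}}{4p}.
\]
The break points of $\ddot p$ do not matter, because $a=0$ almost everywhere on each level set of $t(s)$. Since $\sqrt{ab}\le pb+a/(4p)$, we obtain
\begin{equation}\label{eq:dual}
	\ell\le\big[py-\dot pz\big]_{\mathrm{start}}^{\mathrm{end}}+\int_0^\Theta\frac{1+\ddot p^{\,2}}{4p}\,dt.
\end{equation}
Let $R=(\Theta+2)/4\ge1$, so that $\Theta/2=2R-1$. We take $p=q/(2\sqrt5)$, where $q(\Theta-t)=q(t)$ and
\[
	q(t)=\begin{cases}
	(1+t)^2,&0\le t\le R-1,\\
	2R^2-(2R-1-t)^2,&R-1\le t\le2R-1.
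	\end{cases}
\]
This function is positive and of class $C^1$. It satisfies $|\ddot q|=2$ almost everywhere, $q(0)=q(\Theta)=1$, and $\dot q(0)=-\dot q(\Theta)=2$. So the boundary term in~\eqref{eq:dual} equals $(y_1-y_0+2z_0+2z_1)/(2\sqrt5)$. The integral equals
\[
	\frac3{\sqrt5}\int_0^\Theta\frac{dt}q=\frac6{\sqrt5}\Big(1-\frac1R+\frac1R\int_0^1\frac{dr}{2-r^2}\Big)<\frac6{\sqrt5}.\qedhere
\]
\end{proof}

For the points $x_0$ and $x_1$, the two bounds are $\sqrt8$ and $2\sqrt5$. So \emph{every admissible path from $x_0$ to $x_1$ has length strictly less than $2\sqrt5$}. To approach this value, we pass through the torus $Z$.

\begin{lemma}\label{lem:torus}
Let $P$ be a point with $(z,y)=(\rho^2,-2\rho^3)$, where $\rho>0$. Then $Z\subset\inter\A^+_P$.
\end{lemma}

\begin{proof}
A $C^2$ function $z(t)$ with $z(0)=\rho^2$, $\dot z(0)=-2\rho^3$ and $\ddot z\ge z^2$ defines an admissible path from $P$, with $a=1$ and $y=\dot z$. The function $z(t)=\rho^2(1-\rho t)^2$ satisfies the strict inequality $\ddot z>z^2$ on $[0,1/\rho]$, and its path ends on $Z$.

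The inequality persists if we add a small polynomial $h=c_2t^2+c_3t^3+c_4t^4$ and take the final time $\Theta$ close to $1/\rho$. The linear map
\[
	(c_2,c_3,c_4)\mapsto\Big(\int_0^\Theta h\,dt,\ h(\Theta),\ \dot h(\Theta)\Big)
\]
is invertible. Indeed, if the last two components vanish, then $h=c_4t^2(t-\Theta)^2$, and the first one vanishes only for $c_4=0$. This map gives the change of $(\theta_2,z,y)$ at the endpoint, while the increment of $\theta_1$ is $\Theta$. So the endpoints fill a neighbourhood of a point of $Z$.

The open set $\inter\A^+_P$ is invariant under the forward flow of $X$, and every backward orbit of $X$ in $Z$ is dense in $Z$. Hence this set contains all of $Z$.
\end{proof}

The involution $\iota(\theta_1,\theta_2,z,y)=(-\theta_1,-\theta_2,z,-y)$ sends $X$ to $-X$ and $Y$ to $-Y$. Combined with reversal of the parameter, it preserves admissible paths and their lengths. It also preserves $Z$ and exchanges $x_0$ and $x_1$.

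Consider the solution of~\eqref{eq:system} that starts at $x_0$ and is given by
\[
	a=1,\qquad b=\frac5{(1+s)^4},\qquad z=\frac1{(1+s)^2},\qquad y=-\frac2{(1+s)^3}.
\]
For $0<\rho<1$, stop it at $s=1/\rho-1$. It then has length $\sqrt5(1-\rho)$ and ends at a point $P$ as in Lemma~\ref{lem:torus}. From $P$ we can reach $Z$. By symmetry, from any point of $Z$ we can reach $\iota(P)$, and a path of length $\sqrt5(1-\rho)$ leads from $\iota(P)$ to $x_1$. Letting $\rho\to0$, we find that $d(x_0,x_1)=2\sqrt5$. By Lemma~\ref{lem:upper}, this value is not attained.

It remains to show that $D=D(x_0,x_1)$ is closed. By Lemma~\ref{lem:torus} with $\rho=1$ and by symmetry, $Z$ has an open neighbourhood $W$ whose closure is compact and lies in $D$. On the set $B$ from~\eqref{eq:box}, the function $H=y(4+z)$ satisfies
\[
	YH=4+z\ge2,\qquad XH=y^2+z^2(4+z)\ge y^2+2z^2.
\]
So $dH$ is a time form on the compact set $B\setminus W$, and admissible paths in this set have bounded Riemannian lengths.

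Let $P_k\in D$ converge to a point $Q$. We may assume that $P_k\notin\overline W$, since $\overline W\subset D$. Take an admissible path from $x_0$ to $P_k$; it lies in $D\subset B$. Keep the part after its last visit to $\overline W$, or the whole path if there is no visit. These parts lie in $B\setminus W$ and start in the compact set $\overline W\cup\{x_0\}\subset\A^+_{x_0}$. By Lemma~\ref{lem:compact}, the point $Q$ is reachable from this set, so $Q\in\A^+_{x_0}$. By symmetry, $Q\in\A^-_{x_1}$. Thus $D$ is compact.
\end{proof}

\begin{remark}
Corollary~\ref{crl:conformal} also fails for this structure. All diamonds are bounded, so the distance stays finite after any conformal change. But the structure is not globally hyperbolic. Indeed, for $Q\in Z$ the diamond $D(x_0,Q)$ contains the backward orbit of $Q$, which is dense in $Z$. If this diamond were closed, it would contain the forward orbit as well, and there would be a closed admissible path.
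\end{remark}

\begin{remark}
Forgetting the coordinate $\theta_2$, we obtain an analytic contact sub-Lorentzian structure on $S^1\times\R^2$. It has the closed lightlike path $z=y=0$, and its distance is finite by Lemma~\ref{lem:upper}. By Theorem~\ref{th:threshold}, no Lorentzian metric of class $C^{1,1}$ has both properties.
\end{remark}

\section{Discussion of the Result}

The classical Avez--Seifert theorem gives longest paths on globally hyperbolic manifolds~\cite{bee}. Beden~\cite{beden} relaxed the growth condition in~\eqref{eq:lp}. Using a result of Minguzzi~\cite{minguzzi-cone}, he also showed that an exact time form with such a growth bound exists if and only if the manifold is globally hyperbolic (with diamonds between compact sets in the definition). Podobryaev~\cite{podobryaev} obtained further sufficient conditions on three-dimensional Lie groups.

For a single pair of points, Sachkov's theorem~\cite{sachkov} assumes a compact diamond together with a bound on the time of motion along admissible trajectories. Theorem~\ref{th:exist}(2) shows that, for $C^{1,1}$ Lorentzian metrics without closed admissible paths, such a bound follows from the necessary condition $d(x_0,x_1)<+\infty$.

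In the arXiv version of~\cite{lp} of January 2024, the classical theorem is quoted (as Theorem~3) in a one-pair form that assumes only a compact diamond and the absence of closed admissible paths. That form needs an additional hypothesis, as Example~\ref{ex:carter} with $f(t)=t^2$ shows. Finiteness of $d(x_0,x_1)$ is exactly the missing hypothesis for $C^{1,1}$ Lorentzian metrics. By Theorem~\ref{th:engel}, it is not enough for analytic sub-Lorentzian structures. The same examples show that the condition $H^1(M)=0$ in~\cite[Theorem~1]{lp} cannot be replaced by the absence of closed admissible paths. The existence theorems proved in~\cite{lp} are not affected.

Beem and Ehrlich proved Corollary~\ref{crl:conformal} under the assumption of strong causality, see~\cite[Theorem~4.30]{bee}. Minguzzi~\cite{minguzzi-char} obtained the analogous characterization by continuity of the distance, assuming non-total imprisonment. Blanco and Moreira~\cite{blanco-moreira} asked whether strong causality in the Beem--Ehrlich theorem can be weakened to the absence of closed admissible paths. They showed that Carter's spacetime is not a counterexample, because its distance takes the value $+\infty$. Theorem~\ref{th:threshold} shows that this happens in every smooth spacetime with an imprisoning set, and Corollary~\ref{crl:conformal} answers their question: no causality assumption is needed. If~\eqref{eq:div} fails, Example~\ref{ex:carter} gives a counterexample of class $C^{1,\omega}$, since its diamonds are bounded. Rennie and Whale~\cite{rw1,rw2} characterized finite distance by generalised time functions and found it to be largely independent of the causal structure. Theorem~\ref{th:threshold} and Remark~\ref{rem:ladder} show that, for smooth metrics, it implies non-total imprisonment but not weak distinction.

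Several ideas in the proofs have earlier sources. Deforming a lightlike path along a timelike field, as in Lemma~\ref{lem:push}, goes back to the proof by Hawking and Ellis that an incomplete closed lightlike geodesic can be deformed into a closed timelike path~\cite[Proposition~6.4.4]{he}. Divergence of the length in particular spacetimes was computed in~\cite{minguzzi-warped,blanco-moreira}. Compact sets filled by lightlike lines were studied in~\cite{minguzzi-imprison}. Joining translated paths by pieces of bounded size, as in Theorem~\ref{th:periodic}, is a standard device for periodic metrics, see~\cite{suhr}. To the best of our knowledge, the estimate~\eqref{eq:bound} for arbitrary admissible paths, the threshold~\eqref{eq:div} and the Engel example are new.

We do not know whether part~(2) of Theorem~\ref{th:exist} holds for all moduli satisfying~\eqref{eq:div}. Our proof of it uses the fact that lightlike geodesics do not branch.

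\begin{thebibliography}{99}

\bibitem{lp}
L.\,V.~Lokutsievskiy, A.\,V.~Podobryaev. Existence theorem for sub-Lorentzian problems. J. Dyn. Control Syst. 30, doi: 10.1007/s10883-024-09694-0 (2024)

\bibitem{ks}
M.~Kunzinger, C.~S\"amann. Lorentzian length spaces. Ann. Global Anal. Geom. 54, 399--447 (2018)

\bibitem{filippov}
A.\,F.~Filippov. Differential Equations with Discontinuous Righthand Sides. Kluwer, Dordrecht (1988)

\bibitem{he}
S.\,W.~Hawking, G.\,F.\,R.~Ellis. The Large Scale Structure of Space-Time. Cambridge University Press (1973)

\bibitem{minguzzi-convex}
E.~Minguzzi. Convex neighborhoods for Lipschitz connections and sprays. Monatsh. Math. 177, 569--625 (2015)

\bibitem{bs-time}
A.\,N.~Bernal, M.~S\'anchez. Smoothness of time functions and the metric splitting of globally hyperbolic spacetimes. Commun. Math. Phys. 257, 43--50 (2005)

\bibitem{bee}
J.\,K.~Beem, P.\,E.~Ehrlich, K.\,L.~Easley. Global Lorentzian Geometry. Marcel Dekker, New York (1996)

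\bibitem{bs-causal}
A.\,N.~Bernal, M.~S\'anchez. Globally hyperbolic spacetimes can be defined as `causal' instead of `strongly causal'. Class. Quantum Grav. 24, 745--749 (2007)

\bibitem{minguzzi-char}
E.~Minguzzi. Characterization of some causality conditions through the continuity of the Lorentzian distance. arXiv:0810.1879 (2008)

\bibitem{suhr}
S.~Suhr. Class A spacetimes. Geom. Dedicata. 160, 91--117 (2012)

\bibitem{beden}
R.\,G.~Beden. Global hyperbolicity criterion for regular sub-Lorentzian manifolds. arXiv:2611.19336 (2026)

\bibitem{minguzzi-cone}
E.~Minguzzi. Causality theory for closed cone structures with applications. Rev. Math. Phys. 31, 1930001 (2019)

\bibitem{podobryaev}
A.\,V.~Podobryaev. Existence of the longest arcs for left-invariant three-dimensional contact sub-Lorentzian structures. arXiv:2603.07262 (2026)

\bibitem{sachkov}
Yu.\,L.~Sachkov. Existence of sub-Lorentzian longest curves. Differential Equations. 59, 12 (2023)

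\bibitem{blanco-moreira}
O.\,F.~Blanco, A.~Moreira. Causal behaviour on Carter spacetime. arXiv:1507.07947 (2015)

\bibitem{rw1}
A.~Rennie, B.\,E.~Whale. Generalised time functions and finiteness of the Lorentzian distance. arXiv:1412.5652 (2014)

\bibitem{rw2}
A.~Rennie, B.\,E.~Whale. The global properties of the finiteness and continuity of the Lorentzian distance. arXiv:1903.02143 (2019)

\bibitem{minguzzi-warped}
E.~Minguzzi. On the causal properties of warped product spacetimes. Class. Quantum Grav. 24, 4457--4474 (2007)

\bibitem{minguzzi-imprison}
E.~Minguzzi. Non-imprisonment conditions on spacetime. J. Math. Phys. 49, 062503 (2008)

\end{thebibliography}

\end{document}
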